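\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\1}{\mathbf 1}
\newcommand{\Vo}{V_{\mathrm{orig}}}

\title{Learning Speculative Trading from Discretely Sampled Prices:\\ Minimax Regret under Unknown Mean-Reverting Diffusions}
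\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a continuous-time round-trip trade can be learned from a stationary price record of length $T$, sampled at interval $\Delta\le1$. The price is a one-dimensional, uniformly elliptic and linearly mean-reverting diffusion with unknown Lipschitz drift and volatility. The utility is continuous, nondecreasing and of at most linear growth. We construct a strategy whose expected regret is at most a constant times
\[
T^{-1/2}+\big(\Delta^2\ln T/T\big)^{3/7}.
\]
In particular, no discretization error remains when $\Delta$ is fixed. We prove a lower bound of the same order when there are no proportional costs, an instantaneous round trip has nonpositive utility, some profit has positive utility, and the bounds defining the model class are large enough. It holds for all randomized strategies, even those that monitor the live price continuously. Under these conditions, sampled prices give the rate of a continuous record exactly when $\Delta=O(T^{-1/12}(\ln T)^{-1/2})$. Smoother coefficients are also covered, and the upper bound extends to any fixed number of round trips.
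\end{abstract}

\section{Introduction}

Reinforcement learning (RL) appeals to traders because it promises to replace a price model by a price history. In continuous time, much of the recent progress builds on the exploratory formulation of \citet{WZZ}, which has been adapted to optimal stopping \citep{Dong,DSXZ} and optimal switching \citep{HLYZ}. \citet{ZTZ} apply it to speculative trading, where an agent chooses an entry time and an exit time to maximize the expected utility of the round-trip profit. Their setting is motivated by pairs-trading \citep{LL} and Prospect Theory \citep{TZ}. They bound the error caused by capping and randomizing the stopping intensities, and they test an offline temporal-difference (TD) algorithm on sampled price paths.

Their error bounds compare different optimization problems under the same dynamics. They leave open how much the agent loses by not knowing the dynamics. The difficulty is that the decisions and the data live on different clocks. An entry or exit level can be left in the market as a standing order, and it is triggered in continuous time. A record of closing prices does not show whether such a level was touched, so the strategy cannot be backtested exactly, however long the record is. The algorithm of \citet{ZTZ} moves all trades to the sampling grid, which changes the problem.

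We determine the worst-case cost of learning up to a constant factor, jointly in the length $T$ of the record and the sampling interval $\Delta\le1$. We keep the nonparametric drift and volatility of \citet{ZTZ}, and we add uniform ellipticity, linear mean reversion and stationarity of the record. If the coefficients have $s\ge1$ bounded derivatives, the relevant quantity is
\begin{equation}\label{eq:rate}
\varepsilon:=\frac1{\sqrt T}+\Big(\frac{\Delta^2\ln T}{T}\Big)^{\frac{s+2}{2s+5}}.
\end{equation}
The Lipschitz coefficients of \citet{ZTZ} correspond to $s=1$. Our contributions are the following.

\begin{itemize}
\item \textbf{Upper bound.} We construct a strategy with regret at most $C\varepsilon$ against the continuous-time optimum, for any continuous nondecreasing utility of at most linear growth. It uses the TD errors of an eigenfunction of the generator, whose one-step Bellman equation is exact for every $\Delta$. The main step recovers the continuous-time residual from the one-step residual, uniformly in $\Delta$. One calibration serves all utilities, transaction costs and discount rates, and any fixed number of round trips. The result is statistical, and we make no claim about computational cost.

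\item \textbf{Lower bound.} Suppose that there are no proportional costs, that an instantaneous round trip has nonpositive utility, and that some profit has positive utility. For every such utility, and a large enough model class, no learner has worst-case regret below $c\varepsilon$. The learner may randomize in any way and may watch the live price continuously. The proof uses the sequential nature of the trade: the best entry price depends on the dynamics near the exit level, which the live price has not yet visited.
\end{itemize}

We now compare these results with earlier work. Nonparametric learning for stopping and impulse control was developed by \citet{CS} and \citet{CDS}. The latter prove the minimax rate $T^{-1/2}$, and faster rates under margin conditions, for a repeated one-sided stopping problem. \citet{CHT} treat multidimensional reflection problems. These papers use continuous observations, for which the second term of \eqref{eq:rate} does not arise. For sampled data, \citet{Zhu} and \citet{MZ} reduce the bias of policy evaluation to a higher power of $\Delta$. In our problem the bias can be removed altogether.

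The closest methods come from the statistics of diffusions. \citet{HST} identify a scalar diffusion from its invariant law and one eigenpair. \citet{KS} build parametric estimating equations from eigenfunctions, and tests of the same martingale type appear in RL in \citet{JZ}. For reflected diffusions and fixed $\Delta$, \citet{GHR} obtain the minimax rates for the coefficients. A drift with one derivative, together with a volatility with two, is then estimable only at rate $T^{-1/7}$. Our regret is the cube of this rate, up to a logarithm. We borrow from them the idea of perturbing the model while keeping its invariant law fixed, and of measuring the effect in Hilbert--Schmidt norm. \citet{Cho} studies spectral volatility estimation at both high and low frequency. To our knowledge, the rate \eqref{eq:rate} for a decision problem and its transition in $\Delta$ are new.

Section~\ref{sec:problem} formulates the problem and states the main theorem. Section~\ref{sec:upper} constructs the strategy and proves its error estimate. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:example} discusses pairs-trading, and Section~\ref{sec:conclusion} lists open questions. The appendix contains the longer proofs and a summary of the algorithm.

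\section{Speculative trading and learning problem}\label{sec:problem}

\subsection{Original problem - sequential optimal stopping}

The signal follows
\[
dP_t=\mu(P_t)\,dt+\sigma(P_t)\,dW_t,\qquad P_0=p,
\]
and we call $\theta=(\mu,\sigma)$ the model. Buying at signal $b$ and selling at signal $x$ gives the utility $G(x,b):=U(\gamma x-\iota b-\Psi-R)$. The constants $\gamma,\iota$ describe proportional costs, $\Psi$ is a fixed cost and $R$ is a reference point. For stopping times $\tau\le\nu$, set
\[
J^\theta(\tau,\nu):=\E^\theta_p\big[e^{-\rho\nu}G(P_\nu,P_\tau)\1_{\{\nu<\infty\}}\big],
\qquad \Vo^\theta:=\sup_{\tau\le\nu}J^\theta(\tau,\nu).
\]

\begin{assumption}\label{ass}
Fix an integer $s\ge1$ and a constant $L\ge1$.
\begin{enumerate}
\item The model belongs to the class $\cM=\cM(s,L)$ on which the weak derivatives of $\mu$ and $\sigma$ of orders $1,\dots,s$ are bounded by $L$, and
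\[
|\mu(0)|\le L,\qquad 1/L\le\sigma(x)\le L,\qquad x\mu(x)\le L-x^2/L\quad\text{for all }x\in\bR.
\]
\item $U$ is continuous and nondecreasing, $|U(z)|\le C_U(1+|z|)$, and $\rho>0$.
\end{enumerate}
\end{assumption}

Write $r:=s+2$. Constants $C$ may change from line to line. They depend on $s,L,\rho,\gamma,\iota,\Psi,R,p,C_U$, but never on $\theta$, $T$ or $\Delta$. The symbol $C_x$ stands for a bound of the form $Ce^{C|x|}$. We write $f\in\cW^i$ if $f$ and its weak derivatives up to order $i$ are bounded by $C_x$. When such a bound is a hypothesis, the constants in the conclusion may depend on it.

Let $a:=\sigma^2/2$, let $m$ be the invariant density, and put $\kappa:=am$. Then $\kappa'=\mu m$, and the generator is
\[
\cL f=af''+\mu f'=m^{-1}(\kappa f')'.
\]
The operator $A:=-\cL$ is nonnegative and self-adjoint on $L^2(m)$, with form $\int\kappa f'g'\,dx$ on $H^1(m)$. The transition semigroup is $Q_t=e^{-tA}$.

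Let $\psi$ and $\phi$ be the increasing and decreasing positive solutions of $\cL f=\rho f$, normalized by $\kappa(\psi'\phi-\psi\phi')=1$. The $\rho$-resolvent has density $\Gamma(x,y)=\psi(x\wedge y)\phi(x\vee y)$ with respect to $m$. The hitting time $H_y$ of $y$ satisfies
\begin{equation}\label{eq:hit}
\E_x[e^{-\rho H_y}]=\Gamma(x,y)/\Gamma(y,y).
\end{equation}
See \citet[Chapter II]{BS} for these facts. We also fix the weight $\omega(x):=\exp(-x^2/(20L^3))$.

\begin{lemma}\label{lem:basic}
The following hold uniformly over $\theta\in\cM$.
\begin{enumerate}[label=(\roman*)]
\item $m\le C\omega^{10}$, $|m'|\le C(1+|x|)m$, and $m$ is bounded away from zero on each compact set.
\item For each fixed $j>0$, $\E_x[\sup_{t\ge0}e^{-\rho t+j|P_t|}]\le C_x$. For $t\le1$, $\E_x|P_t-x|^8\le C_xt^4$, and $Q_t$ preserves $\cW^i$ for $0\le i\le r$.
\item The spectrum of $A$ is discrete. Its smallest positive eigenvalue $\lambda$ is simple and lies in $[1/C,C]$. It has an increasing eigenfunction $u$ with $\int u^2m=1$, $u\in\cW^r$ and $u'(x)\ge1/C_x$.
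\item $|f'|+|f''|\le C_xf$ for $f\in\{\psi,\phi\}$, and $\Gamma(p,p)\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

We recall how the problem is solved when $\theta$ is known. Let $g$ be continuous with $|g|\le C_x$, and let $v(x):=\sup_\tau\E_x[e^{-\rho\tau}g(P_\tau)\1_{\{\tau<\infty\}}]$. By Lemma~\ref{lem:basic}(ii) and \eqref{eq:hit}, $g/\psi\to0$ at $+\infty$ and $g/\phi\to0$ at $-\infty$. Hence the hitting time of $\{v=g\}$ is optimal, and $\cL v=\rho v$ outside this set \citep[Section 5]{DK}. Since $v(x)\ge v(y)\E_x[e^{-\rho H_y}]$ for all $x,y$, Lemma~\ref{lem:basic}(iv) gives $|v'|\le C_xv$. Therefore
\begin{equation}\label{eq:vreg}
|v'|+|v''|\le C_xv\quad\text{on }\{v>g\}.
\end{equation}

The reward $G(\cdot,b)$ gives the exit value $V_1(x,b)\le C_xC_b$. It is continuous in $b$ by dominated convergence. The reward $x\mapsto V_1(x,x)$ then gives the entry value $V_0\le C_x$. By the strong Markov property, $\Vo^\theta=V_0(p)$, and the two hitting times form an optimal strategy $S^\theta$. It has at most two entry levels, and at most two exit levels for each of them.

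\subsection{Learning problem and main result}

The agent observes a stationary copy of the signal, independent of $P$, at times $0,\Delta,\dots,n\Delta$. Denote the observations by $Y_0,\dots,Y_n$, and set $T:=n\Delta$. We take $0<\Delta\le1$. Any other bound on $\Delta$ reduces to this one by changing the unit of time.

A \emph{learner} $S$ assigns to the record and to an independent random seed, measurably, two stopping times $\tau\le\nu$ of the right-continuous canonical filtration of $P$. Its regret is
\[
\cR^\theta(S):=\Vo^\theta-\E^\theta[J^\theta(S)],
\]
where the expectation is over the record and the seed.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\varepsilon$ be given by \eqref{eq:rate}.
\begin{enumerate}[label=(\alph*)]
\item There is an $\cM$-valued estimator $\hat\theta$, depending only on the record and on $(\Delta,s,L)$, such that
\[
\sup_{\theta\in\cM}\Big(\cR^\theta(S^{\hat\theta})+\E^\theta\big|\Vo^{\hat\theta}-\Vo^\theta\big|\Big)\le C\varepsilon
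\]
for all $\Delta\in(0,1]$ and all $T$ above a threshold that does not depend on $\Delta$.
\item Suppose in addition that $\gamma=\iota>0$ and $U(-\Psi-R)\le0<\sup U$. There are $c,L_0,T_0>0$, depending only on $s,\rho,U,\gamma,\Psi+R$ and $p$, such that
\[
\inf_S\ \sup_{\theta\in\cM(s,L)}\cR^\theta(S)\ge c\varepsilon
\]
for all $L\ge L_0$, $\Delta\in(0,1]$ and $T\ge T_0$. The lower bound $cT^{-1/2}$ also holds for a continuous record.
\end{enumerate}
\end{theorem}

\begin{remark}
Under the conditions of (b), a sampled record gives the same rate as a continuous one if and only if $\Delta=O(T^{-1/(4s+8)}(\ln T)^{-1/2})$. For $s=1$ and fixed $\Delta$, the minimax regret has the exact order $(\ln T/T)^{3/7}$.
\end{remark}

\begin{remark}
The seed may contain the exponential variables that generate Cox processes. Thus (b) covers the Gibbs policies of \citet{ZTZ}, for any intensity cap, temperature and method of training on the record. The strategy in (a) is not randomized. Exploration therefore cannot improve the worst-case rate in this setting.
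\end{remark}

\section{Learning from temporal differences of an eigenfunction}\label{sec:upper}

\subsection{Calibration}

For $i=1,2$, let $\cH_i$ be the Hilbert space with norm
\[
\|f\|_{\cH_i}^2:=\int\big(|f'|^2+(1+x^2)|f|^2\big)\omega^i\,dx .
\]
For a signed measure $Z$, let $\|Z\|_{(i)}:=\sup\{|\int f\,dZ|:\|f\|_{\cH_i}\le1\}$. We identify densities with measures. Integrating $(|f|^2\omega^i)'$ shows that the Dirac mass satisfies
\begin{equation}\label{eq:dirac}
\|\delta_x\|_{(i)}\le C\omega(x)^{-i/2}.
\end{equation}

Set $h:=\varepsilon^{1/r}$. Uniformly in $\Delta$,
\begin{equation}\label{eq:h}
h\ge T^{-1/6},\qquad h\ln T\to0,\qquad \Delta\sqrt{\ln T/(Th)}\le\varepsilon .
\end{equation}
A \emph{cell} is an interval $I=[x_I,x_I+h)\subset[-2\ln T,2\ln T]$ with $x_I\in h\mathbb Z$. Define
\[
[Z]:=\frac{\|Z\|_{(1)}}{\Delta}+\max_I\frac{|Z(I)|}{h\,\omega(x_I)} .
\]

Let a candidate model $\vartheta\in\cM$ have invariant density $m_\vartheta$ and eigenpair $(u_\vartheta,\lambda_\vartheta)$. If it is the true model, then $e^{\lambda_\vartheta l\Delta}u_\vartheta(Y_l)$ is a martingale in $l$. We therefore attach each TD error to the price at which it occurs:
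\[
m_n:=\frac1n\sum_{l<n}\delta_{Y_l},\qquad
Z_\vartheta:=\frac1n\sum_{l<n}\big(e^{\lambda_\vartheta\Delta}u_\vartheta(Y_{l+1})-u_\vartheta(Y_l)\big)\delta_{Y_l}.
\]
We choose $\hat\theta\in\cM$ such that
\begin{equation}\label{eq:est}
\cD(\hat\theta)\le\inf_{\vartheta\in\cM}\cD(\vartheta)+\varepsilon,
\qquad \cD(\vartheta):=\|m_n-m_\vartheta\|_{(1)}+[Z_\vartheta].
\end{equation}
The criterion is continuous in $(\lambda_\vartheta,u_\vartheta,m_\vartheta)$, which lies in the separable space $\bR\times C(\bR)\times\cH_1'$. So $\hat\theta$ can be selected measurably from a fixed countable subset of $\cM$.

In the rest of this section, hats refer to $\hat\theta$ and unmarked quantities to the true model. The one-step residual of the fitted eigenpair is
\[
\zeta:=e^{\hat\lambda\Delta}Q_\Delta\hat u-\hat u .
\]
We measure the quality of the calibration by
\[
\Xi:=\|m-\hat m\|_{(1)}+\frac{\|\zeta m\|_{(1)}}{\Delta}+\sup_x\frac{m(x)|\zeta(x)|}{\omega(x)^{1/2}} .
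\]

\begin{lemma}\label{lem:stat}
For all large $T$ and all $\Delta\in(0,1]$, $\E^\theta[\Xi]\le C\varepsilon$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stat}.
\end{proof}

\subsection{From the one-step residual to the generator}

Let $\beta(y):=y/(e^y-1)$, with $\beta(0)=1$, and let $B:=\beta(\Delta(A-\hat\lambda))$. The identity $y=-(y+\beta(y))(e^{-y}-1)$ and the spectral theorem give
\begin{equation}\label{eq:key}
(A-\hat\lambda)\hat u=-(A-\hat\lambda)\zeta-\Delta^{-1}B\zeta .
\end{equation}
This replaces the Euler approximation of the generator, and it has no remainder. The first term on the right takes two derivatives of $\zeta$ but does not divide by $\Delta$. The second divides by $\Delta$ but takes no derivative. They produce the second and the first term of \eqref{eq:rate}, respectively.

The poles $2\pi ij$, $j\ne0$, of $\beta$ are the frequencies that the sampling grid cannot see. They cause no harm on $L^2(m)$ because the spectrum is real. We need the same conclusion on $\cH_1$, whose weight does not depend on the unknown model.

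\begin{lemma}\label{lem:alias}
$B$ maps $\cH_1$ into itself with norm at most $C$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:alias}.
\end{proof}

\begin{proposition}\label{prop:form}
Let $g\in\cW^1$. Suppose that $|f(x)|$ and the total variation of $f$ on $[x,x+1]$ are at most $C_x$. Then
\[
\Big|\int f(\kappa-\hat\kappa)\,dx\Big|+\Big|\int g(m-\hat m)\,dx\Big|\le C\,\Xi .
\]
\end{proposition}
\begin{proof}
The bound on the second integral holds because $\|g\|_{\cH_1}\le C$. For the first, set $\Phi(x):=\int_0^xf/\hat u'$. By Lemma~\ref{lem:basic}(iii), $\Phi'$ satisfies the same hypothesis as $f$. In particular, $\Phi$ and $\hat u\Phi$ belong to $\cW^1$. Integration by parts gives
\[
\int f\hat\kappa=\hat\lambda\int\hat u\Phi\hat m,\qquad \int f\kappa=\int(A\hat u)\Phi m .
\]
Subtract, and use \eqref{eq:key} and the symmetry of $B$ on $L^2(m)$:
\[
\int f(\kappa-\hat\kappa)
=\hat\lambda\int\hat u\Phi(m-\hat m)+\int\zeta\,d(\kappa\Phi')+\hat\lambda\int\zeta\Phi m-\frac1\Delta\int(B\Phi)\zeta m .
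\]
All boundary terms vanish by Lemma~\ref{lem:basic}(i).

The first term is at most $C\|m-\hat m\|_{(1)}$. The measure $m^{-1}|d(\kappa\Phi')|$ has mass at most $C_x$ on $[x,x+1]$. Hence the next two terms are at most $C\sup(m|\zeta|\omega^{-1/2})$. By Lemma~\ref{lem:alias}, the last term is at most $C\|\zeta m\|_{(1)}/\Delta$.
\end{proof}

\subsection{Error estimate of the learned strategy}

\begin{proposition}\label{prop:stab}
We have $|\Vo^{\hat\theta}-J^\theta(S^{\hat\theta})|+|\Vo^\theta-J^{\hat\theta}(S^\theta)|\le C\,\Xi$.
\end{proposition}
\begin{proof}
We bound the first term. The argument uses only that both models lie in $\cM$ and satisfy the conclusion of Proposition~\ref{prop:form}. Both facts are symmetric in the two models, so the second term is bounded in the same way.

The strategy $S^{\hat\theta}$ has one entry stage, which starts at $p$, and at most two exit stages, which start at the entry levels. Consider a stage starting at $y$. Let $w$ be the expected discount factor, under $\theta$, on the event that this stage is started. Let $v$ be its value function under $\hat\theta$. Then
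\[
w\le\E_p[e^{-\rho H_y}],\qquad 0\le v(x)\le C_yC_x .
\]
Let $O$ be the component of the continuation set that contains $y$, and let $\varsigma$ be the exit time from $O$. By telescoping, $\Vo^{\hat\theta}-J^\theta(S^{\hat\theta})$ is the sum over the stages of
\[
\mathrm{err}:=w\Big(v(y)-\E_y\big[e^{-\rho\varsigma}v(P_\varsigma)\1_{\{\varsigma<\infty\}}\big]\Big).
\]
A stage that stops immediately contributes zero.

Let $\Gamma_O$ be the resolvent density, with respect to $m$, of the process started at $y$ and killed at $\varsigma$. Dynkin's formula and integration by parts give
\[
\mathrm{err}=w\int_O\Gamma_O\,(\rho-\cL)v\,m\,dx=w\int_O\big(\kappa\,\Gamma_O'v'+\rho m\,\Gamma_Ov\big)dx .
\]
The last integral is zero if $(\kappa,m)$ is replaced by $(\hat\kappa,\hat m)$, since $\hat\cL v=\rho v$ on $O$. Thus
\[
\mathrm{err}=\int f(\kappa-\hat\kappa)\,dx+\rho\int g(m-\hat m)\,dx,
\qquad f:=w\Gamma_O'v'\1_O,\quad g:=w\Gamma_Ov\1_O .
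\]

It remains to check the hypotheses of Proposition~\ref{prop:form}, uniformly in $y$ and $O$. By the strong Markov property, $\Gamma_O$ equals $\Gamma(y,\cdot)$ minus nonnegative multiples of $\Gamma(e,\cdot)$, where $e$ runs over the finite endpoints of $O$. Each subtracted term is at most $\Gamma(y,\cdot)$. Lemma~\ref{lem:basic}(iv) therefore gives
\[
\Gamma_O(x)+|\Gamma_O'(x)|+|\Gamma_O''(x)|\le C_x\Gamma(y,x),\qquad x\in O\setminus\{y\}.
\]
By \eqref{eq:hit}, $w\Gamma(y,y)\le\Gamma(p,y)\le\Gamma(p,p)\le C$. Together with Lemma~\ref{lem:basic}(ii), this yields
\[
C_y\,w\,\Gamma(y,x)=w\Gamma(y,y)\,C_y\,\E_x[e^{-\rho H_y}]\le C_x .
\]
Now \eqref{eq:vreg} shows that $g\in\cW^1$. It also shows that $f$ has at most three jumps, with $|f|+|f'|\le C_x$ between them. Hence $|\mathrm{err}|\le C\,\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Proposition~\ref{prop:stab} gives
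\[
\Vo^\theta\ge J^\theta(S^{\hat\theta})\ge\Vo^{\hat\theta}-C\Xi\ge J^{\hat\theta}(S^\theta)-C\Xi\ge\Vo^\theta-2C\Xi .
\]
Take expectations and apply Lemma~\ref{lem:stat}.
\end{proof}

\begin{corollary}
Fix $K\ge1$, and let the agent maximize $\E_p[\sum_{i\le K}e^{-\rho\nu_i}G(P_{\nu_i},P_{\tau_i})\1_{\{\nu_i<\infty\}}]$ over $\tau_1\le\nu_1\le\dots\le\tau_K\le\nu_K$. Under Assumption~\ref{ass}, Theorem~\ref{thm:main}(a) holds for this problem with the same $\hat\theta$ and a constant that also depends on $K$.
\end{corollary}
\begin{proof}
Use backward induction, adding the value of the remaining trades to the exit reward. The optimal strategy is a tree with fewer than $4^K$ stages. Each stage satisfies the bounds on $w$ and $v$ in the proof of Proposition~\ref{prop:stab}, so that proof applies.
\end{proof}

\section{Lower bound on the regret}\label{sec:lower}

Assume the conditions of Theorem~\ref{thm:main}(b), and write $\bar U(z):=U(\gamma z-\Psi-R)$. The payoff $\bar U(P_\nu-P_\tau)$ is translation invariant. We may therefore take $p=0$, at the cost of enlarging $L_0$. In this section, constants may depend on $U$. They do not depend on $T$, $\Delta$, or the parameters $h,\delta,j$ introduced below.

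\subsection{A model with many optimal entry prices}

Since $\bar U\le0$ on $(-\infty,0]$, the function $\Lambda(t):=\max_z(\ln\bar U^+(z)-tz)$ is finite and convex for $t>0$. Choose $\Theta\in(0,2\sqrt\rho)$ at which $\Lambda$ has a second-order expansion. Almost every point has this property. The maximizer at $\Theta$ is $z^*=-\Lambda'(\Theta)>0$. For all $z$ and all small $|t|$,
\[
\ln\bar U^+(z)-\Theta z\le\Lambda(\Theta+t)+tz\le\Lambda(\Theta)+t(z-z^*)+Ct^2 .
\]
Optimizing over $t$ gives
\begin{equation}\label{eq:gap}
\bar U(z)\le\exp\big(\Lambda(\Theta)+\Theta z-c\min\{(z-z^*)^2,1\}\big),\quad\text{with equality at }z^* .
\end{equation}

Choose $\ell\in(0,z^*/4]$ and a smooth, positive, nondecreasing function $q$ such that
\begin{itemize}
\item $q'\le q^2-\Theta q+2\rho$ on $\bR$, with equality on $[-\ell,\ell]$;
\item $q=\Theta$ on $[z^*/2,2z^*]$;
\item $q(x)=2x$ near $+\infty$, and $q(x)=\rho/|x|$ near $-\infty$.
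\end{itemize}
This is possible because $q^2-\Theta q+2\rho\ge\rho$ and grows quadratically in $q$. One solves the differential equation on a short interval, starting slightly below $\Theta$, and then interpolates with smaller slopes.

The base model $\theta_0$ has $\sigma=1$ and
\[
\mu_0:=\frac\rho q-\frac q2-\frac{q'}{2q}.
\]
We have $\mu_0(x)=-x+O(1/|x|)$ at infinity, and each derivative of $\mu_0$ is bounded. From now on, $m$ and $\kappa=m/2$ refer to $\theta_0$. Its increasing solution is, up to a constant factor,
\[
\psi(x):=\exp\Big(\Theta z^*+\int_{z^*}^xq\Big).
\]
By convexity, $\psi(x)\ge e^{\Theta x}$, with equality on $[z^*/2,2z^*]$. For $f(x):=e^{\Lambda(\Theta)-\Theta x}\psi(x)$, direct computation gives
\begin{equation}\label{eq:super}
(\cL_0-\rho)f=\frac{\Theta}{2q}\big(q'-q^2+\Theta q-2\rho\big)f\le0 .
\end{equation}
Equality holds on $[-\ell,\ell]$, and the inequality is strict on $[z^*/2,2z^*]$. Entering at $x\in[-\ell,\ell]$ and selling at $x+z^*$ is worth $f(x)$ at the time of entry. The agent is thus indifferent among these entry prices.

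\subsection{Perturbations near the exit level}

Let $h>0$ be small and $0<\delta\le h^r$. Choose $N\ge\ell/(4h)$ points $x_j\in[0,\ell]$ spaced $4h$ apart. Put $y_j:=x_j+z^*$ and $I_j:=[y_j-h,y_j+h]$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$ and $\int\chi=0$, and set
\[
\psi_j(x):=\psi(x)-\frac{\delta}{m(x)}\chi\Big(\frac{x-y_j}{h}\Big).
\]
We use two families of models $\theta_1,\dots,\theta_N$.

\textbf{Family A (same volatility).} Set $\sigma_j=1$ and $\mu_j:=(\rho\psi_j-\psi_j''/2)/\psi_j'$.

\textbf{Family B (same invariant law).} Set
\[
\kappa_j(x):=\frac{\rho}{\psi_j'(x)}\int_{-\infty}^x\psi_jm,\qquad a_j:=\kappa_j/m,\qquad \mu_j:=\kappa_j'/m .
\]

In both families, $\cL_j\psi_j=\rho\psi_j$, and the coefficients agree with those of $\theta_0$ outside $I_j$. For Family B, this uses $\int\chi=0$. The $i$th derivative of $\psi_j-\psi$ is $O(\delta h^{-i})$ for $i\le r$. Consequently, for small $h$, all the models lie in $\cM(s,L_0)$ for a fixed $L_0$. Their coefficients differ from those of $\theta_0$ by $O(h)$, and $\psi_j-\psi$ is $O(h)$ in $C^2$.

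Let $\varsigma$ be the first time at which $P$ reaches $z^*/2$. For a given learner, define the disjoint events
\[
E_j:=\{\tau<\varsigma,\ |P_\tau-x_j|<2h\}.
\]

\begin{lemma}\label{lem:loss}
For small $h$, in both families, every learner satisfies $\cR^{\theta_j}(S)\ge c\delta-C\delta\,\bP^{\theta_j}(E_j)$.
\end{lemma}
\begin{proof}
Consider the strategy that enters on leaving $(-\ell,x_j)$ and sells after a gain of $z^*$. Its value at an entry price $x$ is $f(x)\psi(x+z^*)/\psi_j(x+z^*)$. This equals $f(-\ell)$ at $x=-\ell$ and is at least $(1+c\delta)f(x_j)$ at $x=x_j$. Since \eqref{eq:super} is an equality on $[-\ell,\ell]$,
\begin{equation}\label{eq:oracle}
\Vo^{\theta_j}\ge f(0)+c\delta .
\end{equation}

Next, $e^{-\rho t}\psi_j(P_t)$ is a supermartingale. Hence the value after entry at any $x$ is at most $\psi_j(x)\sup_y\bar U^+(y-x)/\psi_j(y)$. We have $\psi_j(y)\ge e^{\Theta y}$ outside $I_j$, and $\psi_j(y)\ge e^{\Theta y}/(1+C\delta)$ on $I_j$. If $y\in I_j$ and $|x-x_j|\ge2h$, then \eqref{eq:gap} supplies a factor $e^{-ch^2}$. This outweighs $1+C\delta$, because $\delta\le h^3$. The value after entry is therefore at most
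\[
f_j(x)\big(1+C\delta\1_{\{|x-x_j|<2h\}}\big),\qquad f_j(x):=e^{\Lambda(\Theta)-\Theta x}\psi_j(x).
\]
The inequality \eqref{eq:super} is strict on $[z^*/2,2z^*]$, so $(\cL_j-\rho)f_j\le0$ for small $h$. An agent who has not entered before $\varsigma$ thus has value at most $(1+C\delta)f(z^*/2)$ at that time, even if the model is then revealed.

Let $\tilde f$ equal $f$ on $(-\infty,\ell]$, and continue it to $z^*/2$ as the $C^2$ solution of $\cL_0\tilde f=\rho\tilde f$. The difference $d:=\tilde f-f$ has zero Cauchy data at $\ell$ and solves
\[
(\kappa d')'=\rho md+m(\rho-\cL_0)f .
\]
The source term is nonnegative, and positive near $z^*/2$. Hence $d\ge0$ and $d(z^*/2)>0$. For small $h$, it follows that $(1+C\delta)f(z^*/2)\le\tilde f(z^*/2)$. Optional stopping now gives
\[
\E^{\theta_j}[J^{\theta_j}(S)]\le\E^{\theta_j}\big[e^{-\rho(\tau\wedge\varsigma)}\tilde f(P_{\tau\wedge\varsigma})\big]+C\delta\,\bP^{\theta_j}(E_j)\le f(0)+C\delta\,\bP^{\theta_j}(E_j).
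\]
Combine this with \eqref{eq:oracle}.
\end{proof}

\subsection{Information in the record}

Let $\mathrm{KL}_j$ be the relative entropy of the record under $\theta_j$ with respect to its law under $\theta_0$. The models in Family B have different volatilities, so a continuous record that crosses $I_j$ would separate them. A sampled record carries much less information.

\begin{lemma}\label{lem:kl}
For Family B, small $h$ and all $\Delta\in(0,1]$, $\mathrm{KL}_j\le CT\delta^2h/\Delta^2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:kl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The events $E_j$ are determined by the record, the seed and the live path stopped at $\varsigma$. The last two are independent of the record and have the same law in all the models. Fano's inequality \citep[Section 2.7]{Tsy} gives
\[
\frac1N\sum_j\bP^{\theta_j}(E_j)\le\frac{\max_j\mathrm{KL}_j+\ln2}{\ln N}.
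\]
By Lemma~\ref{lem:loss}, the worst-case regret is at least $c\delta/2$ whenever the right-hand side is below a fixed positive constant.

For Family A, take $\delta=h^2T^{-1/2}$ with $h$ a small constant. Then $\delta\le h^r$ for large $T$. The drift changes by $O(\delta h^{-2})$ on $I_j$, and the logarithm of the invariant density changes by $O(\delta/h)$. Girsanov's theorem gives
\[
\mathrm{KL}_j\le CT\delta^2h^{-3}+C\delta/h\le1,
\]
even for a continuous record. Taking $h$ small makes $\ln N$ large enough. This proves the bound $cT^{-1/2}$.

For Family B, take $h=(\Delta^2\ln T/T)^{1/(2r+1)}$ and $\delta=c_1h^r$. Then $\ln N\ge c\ln T$, while Lemma~\ref{lem:kl} gives $\mathrm{KL}_j\le Cc_1^2\ln T$. A small $c_1$ yields the bound $c(\Delta^2\ln T/T)^{r/(2r+1)}$. The larger of the two bounds is at least a constant times $\varepsilon$.
\end{proof}

\section{A pairs-trading example}\label{sec:example}

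The example of \citet{ZTZ} has $\gamma=\iota=1$, $\Psi,R\ge0$, and the S-shaped utility
\[
U(z)=z^\varpi\1_{\{z\ge0\}}-k|z|^\varpi\1_{\{z<0\}},\qquad \varpi\in(0,1],\ k>0 .
\]
These preferences satisfy the conditions of both parts of Theorem~\ref{thm:main}. In Section~\ref{sec:lower}, every $\Theta\in(0,2\sqrt\rho)$ can be used, with $z^*=\Psi+R+\varpi/\Theta$.

Suppose that the agent only knows that the spread belongs to $\cM(1,L)$, with $L\ge L_0$. To guarantee a small regret $\epsilon$, the record must have length of order
\[
\epsilon^{-2}+\Delta^2\epsilon^{-7/3}\ln(1/\epsilon),
\]
and this order is sufficient. It does not depend on $\varpi$ or $k$. In particular, the infinite slope of $U$ at the reference point does not slow down learning.

An Ornstein--Uhlenbeck spread with drift $\lambda(\bar p-x)$ belongs to $\cM(s,L)$ for every $s$ and large $L$. Its eigenfunction is proportional to $x-\bar p$, with eigenvalue $\lambda$. The TD error in \eqref{eq:est} is then a multiple of
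\[
(Y_{l+1}-\bar p)-e^{-\lambda\Delta}(Y_l-\bar p),
\]
the residual of the exact autoregression. Our calibration extends this familiar fit. It looks for an increasing transformation of the spread whose conditional mean is linear. The lower bound concerns the whole class, and does not apply to an agent who knows that the spread is Ornstein--Uhlenbeck.

\section{Conclusion}\label{sec:conclusion}

We have shown that a continuous-time round trip can be learned from a stationary sampled record of an unknown, uniformly elliptic, mean-reverting scalar diffusion, with no persistent discretization error. Under the conditions of Theorem~\ref{thm:main}(b), the rate \eqref{eq:rate} is optimal up to a constant for every $\Delta\le1$, and randomized strategies cannot improve it. We have not treated the computational cost of \eqref{eq:est}, adaptation to $(s,L)$, faster rates under margin conditions, or lower bounds with proportional costs. A multidimensional signal would need further ideas, since its generator may have complex eigenvalues at the poles of $\beta$.

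\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

(i) We have $\kappa'/\kappa=\mu/a$, $|\mu|\le L(1+|x|)$ and $|a'|\le C$. Moreover, $\mu/a\le2L^{-2}(L/x-x/L)$ for $x\ge L$, with a symmetric bound for $x\le-L$. Integrating these inequalities and using $\int m=1$ proves the claims.

(ii) Mean reversion gives $\cL\cosh(2jx)\le C$. Hence $e^{-2\rho t}(\cosh(2jP_t)+C/\rho)$ is a nonnegative supermartingale. The maximal inequality gives $\bP_x(\sup_te^{-\rho t+j|P_t|}>y)\le C_x/y^2$, which proves the first claim. The increment bound is the standard one for Lipschitz coefficients.

The first claim shows that $Q_t$ preserves $\cW^0$. Together with $\E|P_t^x-P_t^{y}|^2\le C|x-y|^2$, it shows that $Q_t$ preserves $\cW^1$. For higher orders, note that
\begin{equation}\label{eq:ode}
f\in\cW^0\ \text{ and }\ \cL f\in\cW^{i-2}\quad\Longrightarrow\quad f\in\cW^i,\qquad 2\le i\le r .
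\end{equation}
Indeed, the mean value theorem bounds $f'$ at one point of $[x,x+1]$. Gronwall's inequality for $af''+\mu f'=\cL f$ extends the bound to the whole interval. Differentiating the equation bounds the other derivatives. Since $\cL Q_tf=Q_t\cL f$ for $f\in\cW^2$, induction on $i$ completes the proof.

(iii) For $f\in C_c^\infty$, we have $-\int x\mu f^2m=\int\kappa(f^2+2xff')$. By mean reversion and density,
\begin{equation}\label{eq:hardy}
\int x^2f^2m\le C\int(f^2+f'^2)m,\qquad f\in H^1(m).
\end{equation}
So $H^1(m)$ embeds compactly in $L^2(m)$, and the spectrum is discrete. If $f(0)=0$, then $\int_{|x|\le t}f^2m\le C(t)\int f'^2m$. For large $t$, the remaining part of $\int f^2m$ is absorbed using \eqref{eq:hardy}. This gives $\lambda\ge1/C$. The test function $f(x)=x$ gives $\lambda\le C$. The Wronskian $\kappa(u'v-uv')$ of two eigenfunctions for $\lambda$ is constant and integrable. It is therefore zero, and $\lambda$ is simple.

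Replacing $u$ by $\int_0^x|u'|$ preserves its energy and does not reduce its variance. Thus $u$ can be taken nondecreasing. It is bounded on compact sets, because $\|u\|_{H^1(m)}\le C$.

Choose a large $x_0$ such that $(\cL+\lambda)e^x\le0$ on $[x_0,\infty)$, and $C$ such that $u(x_0)\le Ce^{x_0}$. Then $w:=(u-Ce^x)^+\1_{\{x>x_0\}}$ satisfies $\int\kappa w'^2\le\lambda\int w^2m$. By \eqref{eq:hardy}, $w=0$ if $x_0$ is large enough. The same argument applies on the left, so $|u|\le Ce^{|x|}$. Repeated use of \eqref{eq:ode} gives $u\in\cW^r$.

Finally, $\int um=0$, $\int u^2m=1$ and $\int u^4m\le C$ imply $\int u^\pm m\ge1/C$. Hence $\pm u(\pm x_1)\ge1/C$ for a fixed $x_1$. We have
\[
\kappa u'(x)=\lambda\int_x^\infty um=-\lambda\int_{-\infty}^xum,
\]
which is at least $m(x)/C_x$ for $|x|\ge x_1$. This function first increases and then decreases, so it is also bounded below on $[-x_1,x_1]$.

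(iv) The function $q=f'/f$ solves $q'=-q^2+(\rho-\mu q)/a$ on the whole line. If $|q(x)|>C(1+|x|)$ with $C$ large, it would blow up within unit distance of $x$, forward if $q(x)<0$ and backward otherwise. This bounds $f'/f$, and the equation bounds $f''/f$. The last claim follows from $\int\Gamma(p,x)m(x)\,dx=1/\rho$.\qed

\subsection{Proof of Lemma~\ref{lem:stat}}\label{app:stat}

By the spectral gap, the correlation of $F(Y_0,Y_1)$ and $F(Y_l,Y_{l+1})$ is at most $e^{-\lambda(l-1)\Delta}$ in absolute value for $l\ge1$. Hence
\begin{equation}\label{eq:var}
\mathrm{Var}\Big(\frac1n\sum_{l<n}F(Y_l,Y_{l+1})\Big)\le\frac CT\,\E|F(Y_0,Y_1)|^2 .
\end{equation}
Summing over coordinates extends this to Hilbert-valued $F$.

\textbf{Step 1: the martingale noise.} Define the signed measure
\[
N_g:=\frac1n\sum_{l<n}\big(g(Y_{l+1})-Q_\Delta g(Y_l)\big)\delta_{Y_l}.
\]
Let $g_0(y):=y$, $g_z(y):=(y-z)^+$ for $z>0$, and $g_z(y):=(z-y)^+$ for $z<0$. Taylor's formula reads $u_\vartheta=u_\vartheta(0)+u_\vartheta'(0)g_0+\int u_\vartheta''(z)g_z\,dz$. So, for all $\vartheta\in\cM$,
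\[
[N_{u_\vartheta}]\le\Xi_1:=C[N_{g_0}]+\int C_z[N_{g_z}]\,dz .
\]
We claim that $\E[\Xi_1]\le C\varepsilon$. It suffices to show, for each fixed $j$, that $g:=e^{j|z|}g_z$ satisfies $\E\big([N_g]\big)\le C\varepsilon$ uniformly in $z$.

Put $d_l:=g(Y_{l+1})-Q_\Delta g(Y_l)$. Since $|g(y)-g(x)|\le|y-x|e^{j(|x|+|y|)}$, Lemma~\ref{lem:basic}(ii) gives
\[
\E[d_l^4\mid Y_l=x]\le C_x\Delta^2 .
\]
Orthogonality of martingale differences and \eqref{eq:dirac} yield $\E\|N_g\|_{(1)}^2\le C\Delta/n=C\Delta^2/T$. This bounds the first part of $[N_g]$.

For the second part, set
\[
M_I:=\sum_l\frac{d_l\1_I(Y_l)}{\omega(x_I)},\qquad
v_I:=\sum_l\frac{(d_l^2+\E[d_l^2\mid Y_l])\1_I(Y_l)}{\omega(x_I)^2}.
\]
We have $\E[v_I]\le CTh$, and \eqref{eq:var} gives $\sum_I\mathrm{Var}(v_I)\le CT$. Therefore
\[
\E\big[\max_Iv_I\big]\le CTh+C\sqrt T\le CTh=:b^2 .
\]
Theorem 2.1 of \citet{BT} states that a square-integrable martingale $M$ satisfies $\bP(|M|\ge t,\ V\le v)\le2e^{-t^2/(2v)}$, where $V$ is the sum of its total and predictable quadratic variations. Apply it with $v=b^2y^{3/2}$ to the at most $T$ cells:
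\[
\bP\big(\max_I|M_I|>by\sqrt{\ln T}\big)\le y^{-3/2}+2T^{1-\sqrt y/2}.
\]
Integrating over $y\ge4$ gives $\E[\max_I|M_I|]\le C\sqrt{Th\ln T}$. Divide by $nh$ and use \eqref{eq:h} to obtain the claim.

\textbf{Step 2: the empirical measure.} Set
\[
\Xi_2:=\|m_n-m\|_{(2)},\qquad
\Xi_3:=\sum_I\frac{m(I)}{h\,\omega(x_I)}\1_{\{m_n(I)<m(I)/2\}} .
\]
By \eqref{eq:dirac} and \eqref{eq:var}, $\E[\Xi_2^2]\le C/T$. By Chebyshev's inequality, the event in $\Xi_3$ has probability at most $\min\{1,C/(Tm(I))\}\le C(Tm(I))^{-7/8}$. Since $m(I)\le Ch\,\omega(x_I)^{10}$,
\[
\E[\Xi_3]\le CT^{-7/8}h^{-15/8}\le CT^{-9/16}.
\]
Thus $\Xi_0:=\Xi_1+\Xi_2+\Xi_3+\varepsilon$ has mean at most $C\varepsilon$. We show that $\Xi\le C\Xi_0$.

\textbf{Step 3: the dual norms.} We have $Z_\theta=e^{\lambda\Delta}N_u$ and $Z_{\hat\theta}=\zeta m_n+e^{\hat\lambda\Delta}N_{\hat u}$. Since $\|\cdot\|_{(1)}\le\|\cdot\|_{(2)}$, the definition \eqref{eq:est} gives
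\begin{equation}\label{eq:fit}
\|m-\hat m\|_{(1)}+[\zeta m_n]\le C\Xi_0 .
\end{equation}
By Lemma~\ref{lem:basic}, $\zeta\in\cW^r$. The formula $\zeta=\int_0^\Delta e^{\hat\lambda t}Q_t(\cL+\hat\lambda)\hat u\,dt$ also gives $\zeta/\Delta\in\cW^1$. So multiplication by $\zeta/\Delta$ is bounded from $\cH_1$ to $\cH_2$, and
\[
\Delta^{-1}\|\zeta m\|_{(1)}\le\Delta^{-1}\|\zeta m_n\|_{(1)}+C\Xi_2\le C\Xi_0 .
\]

\textbf{Step 4: the pointwise bound.} For $|x|>\ln T$, we have $m|\zeta|\le C_x\omega^{10}\le C\omega/T$, which suffices.

For $|x|\le\ln T$, let $\Pi$ be the Taylor polynomial of $\zeta$ at $x$ of degree $r-1$. On $[x,x+8r^2h]$, Markov's inequality for polynomials gives $|\Pi'|\le\max|\Pi|/(4h)$. This interval therefore contains a cell $I$ on which $\Pi$ has constant sign and $|\Pi|\ge|\zeta(x)|/2$. For the appropriate sign,
\[
\pm\zeta\ge|\zeta(x)|/2-C_xh^r\quad\text{on }I .
\]
By \eqref{eq:h}, $m$ and $\omega$ are comparable on $I$ to their values at $x$. There are three cases.
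\begin{enumerate}
\item If $|\zeta(x)|\le4C_xh^r$, then $m(x)|\zeta(x)|\le C\varepsilon\,\omega(x)$.
\item If $m_n(I)<m(I)/2$, then $m(x)|\zeta(x)|\le C_xm(I)/h\le C_x\omega(x)\Xi_3$.
\item Otherwise, \eqref{eq:fit} gives $|\zeta(x)|m(I)/8\le|(\zeta m_n)(I)|\le Ch\,\omega(x)\Xi_0$.
\end{enumerate}
In each case, $m(x)|\zeta(x)|\le C\omega(x)^{1/2}\Xi_0$.\qed

\subsection{Proof of Lemma~\ref{lem:alias}}\label{app:alias}

We use a weighted energy estimate of Agmon type. Complexify the spaces, and write $\|\cdot\|$ for the norm of $\cH_1$ and $|\cdot|_\omega$ for that of $L^2(\omega)$. On $L^2(\omega)$, the expression $-\cL$ has the form
\[
\mathfrak a(f,g):=\int\big(af'\bar g'+(a'+w)f'\bar g\big)\omega\,dx,\qquad w:=a\omega'/\omega-\mu .
\]
We have $|w|+|w'|\le C(1+|x|)$ and $xw\ge x^2/(2L)-L$. So the form is bounded on $\cH_1$. Moreover,
\[
\mathrm{Re}\int wf'\bar f\,\omega=\int\Big(\frac{xw}{20L^3}-\frac{w'}2\Big)|f|^2\omega ,
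\]
and hence
\begin{equation}\label{eq:garding}
\mathrm{Re}\,\mathfrak a(f,f)\ge\|f\|^2/C-C|f|_\omega^2 .
\end{equation}

The embedding $\cH_1\subset L^2(\omega)$ is compact. Thus $\mathfrak a-z$ is Fredholm of index zero from $\cH_1$ to its dual. For $z\notin[0,\infty)$ it is injective, because $\cH_1\subset H^1(m)$ and $A$ is nonnegative and self-adjoint. It follows that, for $\Phi\in\cH_1$, the $L^2(m)$ resolvent $f:=(A-z)^{-1}\Phi$ belongs to $\cH_1$. We bound it in two regions.

\textbf{Bounded $z$.} Suppose that $|z|\le t_0$ and $\mathrm{dist}(z,[0,\infty))\ge1/2$. By \eqref{eq:garding}, $\|f\|^2\le C(t_0)(|f|_\omega^2+|\Phi|_\omega^2)$. Splitting the line at $|x|=t$ gives
\[
|f|_\omega^2\le t^{-2}\|f\|^2+C(t)\|f\|_{L^2(m)}^2 .
\]
The spectral theorem gives $\|f\|_{L^2(m)}\le2\|\Phi\|_{L^2(m)}$. Taking $t$ large, we obtain $\|f\|\le C(t_0)\|\Phi\|$.

\textbf{Large $z$.} By boundedness and \eqref{eq:garding}, the numbers $\mathfrak a(g,g)+C|g|_\omega^2$ lie in a fixed sector of half-angle less than $\pi/2$. Hence there is $\alpha_0<\pi/2$ such that
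\[
\big|\mathfrak a(g,g)-z|g|_\omega^2\big|\ge\|g\|^2/C
\]
for large $|z|$ with $|\arg z|\ge\alpha_0$. The function $g:=zf+\Phi$ solves $(A-z)g=A\Phi$ weakly. Thus $\|g\|\le C\|\Phi\|$, and $\|f\|\le C\|\Phi\|/|z|$.

Fix $\alpha_1\in(\alpha_0,\pi/2)$, and let
\[
\Omega:=\{z:\mathrm{dist}(z,[0,\infty))<1/2\}\cup\{z:|\arg(z-\hat\lambda-1)|<\alpha_1\}.
\]
The two estimates show that $(A-z)^{-1}$ has norm at most $C/|z|$ on $\cH_1$ for all $z\notin\Omega$. Since $\Delta\le1$, neither $-1/\Delta$ nor any pole $\hat\lambda+2\pi ij/\Delta$, $j\ne0$, lies in $\bar\Omega$. So
\[
F(z):=\beta(\Delta(z-\hat\lambda))-\frac{\beta(-\Delta\hat\lambda)}{1+\Delta z}
\]
is holomorphic near $\bar\Omega$, with $F(0)=0$. For $z\in\bar\Omega$, the argument of $\beta$ lies in the union of a fixed half-strip of half-width $1/2$ and the sector $|\arg|\le\alpha_1$. There $\beta$ is Lipschitz and decays exponentially. Consequently,
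\[
|F(z)|\le C\min\{\Delta|z|,(\Delta|z|)^{-1}\},\qquad z\in\bar\Omega .
\]
Cauchy's formula bounds the norm of $F(A)$ on $\cH_1$ by $C\int_{\partial\Omega}|F(z)|\,|dz|/|z|\le C$. The resolvent bound at $z=-1/\Delta$ also bounds $(1+\Delta A)^{-1}$. This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:kl}}\label{app:kl}

Let $k_0(x,y)$ and $k_j(x,y)$ be the lag-$\Delta$ transition densities with respect to $m$. Both chains are stationary with marginal $m$, so
\begin{equation}\label{eq:chi}
\mathrm{KL}_j\le n\iint\frac{(k_j-k_0)^2}{k_0}\,m(x)m(y)\,dx\,dy .
\end{equation}
The denominator has Gaussian tails. We control them with the exponential weights of \citet[Chapter 3]{Dav}.

\textbf{Step 1: the base kernel.} Let $X$ be a Brownian bridge from $x$ to $y$ in time $\Delta$. Girsanov's theorem and It\^o's formula give
\[
k_0(x,y)=\frac{e^{-(x-y)^2/(2\Delta)}}{\sqrt{2\pi\Delta\,m(x)m(y)}}\ \E\exp\Big(-\frac12\int_0^\Delta(\mu_0^2+\mu_0')(X_t)\,dt\Big).
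\]
We have $\mu_0^2+\mu_0'\le x^2+C$. By Jensen's inequality, the expectation is at least $c\,e^{-(x^2+y^2)/4}$. Since $m(x)\le Ce^{-x^2/2}$,
\begin{equation}\label{eq:heat}
k_0(x,y)\ge c\,\Delta^{-1/2}e^{-(x-y)^2/(2\Delta)} .
\end{equation}

\textbf{Step 2: weighted resolvents.} For $\alpha\in\bR$, let $L^2_\alpha:=L^2(e^{2\alpha x}m)$, with norm $\|\cdot\|_\alpha$. Its dual under the pairing $\int fgm$ is $L^2_{-\alpha}$. Let $A$ be the operator of either model. For small $h$, we have $1/3\le a\le2/3$. The form of $A$ on $L^2_\alpha$ is
\[
\mathfrak b(f)=\int a\big(|f'|^2+2\alpha f'\bar f\big)e^{2\alpha x}m,
\qquad
\mathrm{Re}\,\mathfrak b(f)=\int a\big(|f'+\alpha f|^2-\alpha^2|f|^2\big)e^{2\alpha x}m .
\]
It generates the transition semigroup on $L^2_\alpha$. Indeed, the probabilistic resolvent of a test function lies in $\cW^2$, and hence in the form domain.

Put $z_0:=\frac34\alpha^2+1/\Delta$. Both the real part and the modulus of $\mathfrak b(f)+z_0\|f\|_\alpha^2$ are comparable to $\|f'\|_\alpha^2+z_0\|f\|_\alpha^2$, with absolute constants. Choose an absolute angle $\varphi<\pi/2$ close enough to $\pi/2$. For $t\ge0$, set
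\[
z:=-z_0+te^{\pm i\varphi},\qquad \varrho:=z_0+t .
\]
Testing the equation for $f=(A-z)^{-1}g$ against $f$ gives
\begin{equation}\label{eq:res}
\varrho\|f\|_\alpha+\varrho^{1/2}\|f'\|_\alpha+\|Af\|_\alpha\le C\|g\|_\alpha .
\end{equation}
The flux $F:=\kappa f'$ satisfies $F'=-mAf$. On $[z^*/2,2z^*]$, the function $e^{\alpha x}F$ thus has $L^2$ norm at most $C\varrho^{-1/2}\|g\|_\alpha$, and its derivative has $L^2$ norm at most $C\|g\|_\alpha$. By interpolation,
\begin{equation}\label{eq:flux}
e^{\alpha x}|F(x)|\le C\varrho^{-1/4}\|g\|_\alpha,\qquad x\in I_j .
\end{equation}

\textbf{Step 3: the resolvent difference.} For $x\in I_j$, let $D(x):=\int_{y_j-h}^x(1/\kappa_j-1/\kappa)$. Set $e_j(x):=\psi_j(x)/(\rho\int_{-\infty}^x\psi_jm)$, and define $e_0$ from $\psi$ in the same way. Then $1/\kappa_j=e_j'+\rho me_j^2$, and likewise for the base model. The difference $e_j-e_0$ is $O(\delta)$ and vanishes at both ends of $I_j$. Hence
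\begin{equation}\label{eq:D}
|D|\le C\delta\ \text{ on }I_j,\qquad |D(y_j+h)|\le C\delta h .
\end{equation}

Take $g\in L^2_\alpha$ and $\tilde g\in L^2_{-\alpha}$. Let $f=(A_j-z)^{-1}g$ and $\tilde f=(A_0-z)^{-1}\tilde g$, with fluxes $F=\kappa_jf'$ and $\tilde F=\kappa\tilde f'$. Then
\begin{align*}
\int\tilde g\,\big[(A_j-z)^{-1}-(A_0-z)^{-1}\big]g\ m
&=\int(\kappa-\kappa_j)f'\tilde f'=\int_{I_j}D'F\tilde F\\
&=(DF\tilde F)(y_j+h)-\int_{I_j}DF\tilde F'-\int_{I_j}D\tilde FF' .
\end{align*}
By \eqref{eq:flux} and \eqref{eq:D}, the first term is a rank-one form of norm at most $C\delta h\varrho^{-1/2}$. The same bounds show that $g\mapsto DF\1_{I_j}$ has Hilbert--Schmidt norm at most $C\delta h^{1/2}\varrho^{-1/4}$ on $L^2_\alpha$. By \eqref{eq:res}, the map $\tilde g\mapsto\tilde F'/m$ is bounded on $L^2_{-\alpha}$. This controls the second term, and the third is symmetric. The resolvent difference therefore has Hilbert--Schmidt norm at most $C\delta h^{1/2}\varrho^{-1/4}$ on $L^2_\alpha$.

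\textbf{Step 4: the kernel difference.} Each semigroup is the Cauchy integral of $e^{-\Delta z}(z-A)^{-1}$ over the two rays. Their difference thus has Hilbert--Schmidt norm at most
\[
C\delta h^{1/2}e^{\Delta z_0}\int_0^\infty e^{-\Delta t\cos\varphi}t^{-1/4}\,dt\le C\delta h^{1/2}\Delta^{-3/4}e^{3\alpha^2\Delta/4}.
\]
In terms of the kernels, this says that
\[
\iint(k_j-k_0)^2e^{2\alpha(x-y)}m(x)m(y)\,dx\,dy\le C\delta^2h\,\Delta^{-3/2}e^{3\alpha^2\Delta/2}.
\]
Integrate against $\sqrt\Delta\,e^{-2\alpha^2\Delta}\,d\alpha$. The weight on the left becomes a constant times $e^{(x-y)^2/(2\Delta)}$, and the right-hand side becomes $C\delta^2h\Delta^{-3/2}$. Now \eqref{eq:chi} and \eqref{eq:heat} give $\mathrm{KL}_j\le Cn\delta^2h/\Delta=CT\delta^2h/\Delta^2$.\qed

\section{Algorithm}

\textbf{Require:} the record $Y_0,\dots,Y_n$, the interval $\Delta$, and the class parameters $(s,L)$.
\begin{enumerate}
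\item Compute $\varepsilon$ from \eqref{eq:rate}, and set $h=\varepsilon^{1/(s+2)}$.
\item Select $\hat\theta$ by \eqref{eq:est}. This step uses no preferences or costs.
\item Given $(U,\rho,\gamma,\iota,\Psi,R)$, solve the exit problem and then the entry problem under $\hat\theta$. Call the value functions $\hat V_1$ and $\hat V_0$.
\end{enumerate}
\textbf{Output:} enter when $P$ first meets $\{x:\hat V_0(x)=\hat V_1(x,x)\}$. After entry at $b$, exit when $P$ first meets $\{x:\hat V_1(x,b)=G(x,b)\}$.

\end{document}
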